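\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\oD}{\mathcal D}
\newcommand{\Ln}{\mathbb L_2^n}
\newcommand{\W}{\mathscr W}
\newcommand{\M}{\mathsf M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{center}
\textbf{MINIMAX OBSERVATION OF PERIODIC BOUNDARY VALUE PROBLEMS BY FAST MOVING SENSORS\\ AND ZEROS OF HERMITE POLYNOMIALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} This paper deals with linear minimax estimation for the periodic boundary value problem $\dot x-A(t)x=f$ in $\mathbb R^n$, where $A$ is any continuous matrix and the unknown input $f$ acts on all coordinates. The state is observed through $m<n$ channels, whose matrix $H(t)$ has bounded gain and moves with speed at most $v$. We ask how much accuracy must be lost, for the worst linear functional, against a sensor that spreads the same gain evenly over all $n$ coordinates. It is proved that the least relative loss is asymptotic to $c/v$ as $v\to\infty$, and $c$ is found for all $A$, $n$ and $m$. On the fast time scale the asymptotically optimal motion is unique up to orthogonal transformations and does not depend on $A$. The channels split the state space into $m$ subspaces of nearly equal dimensions, and in a subspace of dimension $d$ the frequencies of rotation are proportional to the zeros of the Hermite polynomial of degree $d$. The proof rests on a new sharp inequality for orthonormal vector functions.

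\section*{Problem statement}

Let $A(t)$ be a continuous real $n\times n$ matrix on $[0,\omega]$. Consider the boundary value problem and the observation
\begin{equation}\label{bvp}
\oD x:=\dot x-A(t)x=f(t),\quad x(0)=x(\omega),\qquad y(t)=H(t)x(t)+\eta(t).
\end{equation}
Here $H(t)$ is an $m\times n$ matrix, $\|f\|\le1$, and $\eta$ is a mean-square continuous process with $\M\eta=0$ and $\M\|\eta\|^2\le1$.\footnote{$\M$ is expectation, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $\mathbb L_2(0,\omega)$, a prime is transposition, and $\av{\cdot}$ is the mean of a periodic or almost periodic function. $\W$ is the space of absolutely continuous $x$ with $\dot x\in\Ln$ and $x(0)=x(\omega)$, with norm $\|x\|_{\W}^2=\|x\|^2+\|\dot x\|^2$.} A functional $\ell(x)=(\ell,x)$, $\ell\in\Ln$, is estimated by $(u,y)$, $u\in\mathbb L_2^m$. Its minimax error is
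$$
\hat\sigma_H(\ell):=\inf_u\ \sup_{x,\eta}\ \M[\ell(x)-(u,y)]^2,
$$
where $x$ runs over all solutions for all allowed $f$. This is the problem of Zhuk, Demidenko and Nakonechniy \cite{ZDN} with input matrix $B=I$. In their example a sensor of rank one turns together with an oscillator and never sees one of its modes. \emph{How should a sensor of deficient rank move, and how well can it do?}

Fix $1\le m<n$ and $g>0$. Let $\mathscr H_v$ be the set of Lipschitz $m\times n$ matrix functions with
$$
|H(t)|^2\le ng,\qquad |\dot H(t)|\le v\sqrt{ng}.
$$
For one channel of full gain, $v$ bounds the angular speed. The full sensor $\sqrt g\,I$ has $n$ channels and the same total gain $ng$. Denote its minimax error by $\hat\sigma_0$.

\begin{dfn}
The \emph{loss} of the sensor $H$ and the \emph{least loss} at speed $v$ are
$$
\delta(H):=\sup_{\ell\ne0}\Bigl(1-\frac{\hat\sigma_0(\ell)}{\hat\sigma_H(\ell)}\Bigr),\qquad
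\hat\delta(v):=\inf_{H\in\mathscr H_v}\delta(H).
$$
\end{dfn}

The answer involves two numbers. The first depends only on the dimensions. Write $n=n_1+\dots+n_m$ with integers that differ by at most one, and put
$$
\kappa=\kappa(n,m):=\sum_{\alpha=1}^m\binom{n_\alpha}2=\sum_{j=0}^{n-1}\lfloor j/m\rfloor=\sum_{k\ge1}(n-km)_+ .
$$
The second depends only on the system. Let $A_s$ and $A_a$ be the symmetric and skew parts of $A$, and let $a=\frac1n\tr A$, $b=\frac1n|A_s-aI|^2$. Solve $\dot\Psi=A_a\Psi$, $\Psi(0)=I$. The rotation $\Psi(\omega)$ has eigenvalues $e^{i\theta_j}$ with $|\theta_j|\le\pi$. Put $\theta=(\frac1n\sum\theta_j^2)^{1/2}$ and, for complex scalar functions $\zeta$,
\begin{equation}\label{lam}
p(\zeta):=\int_0^\omega\bigl(|\dot\zeta-a\zeta|^2+b|\zeta|^2\bigr)\dd t,\quad
\lambda:=\min\{p(\zeta):\|\zeta\|=1,\ \zeta(\omega)=e^{i\theta}\zeta(0)\}.
\end{equation}

\begin{thm}\label{t1}
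For every continuous $A$, all $1\le m<n$ and every $g>0$,
$$
\lim_{v\to\infty}v\,\hat\delta(v)=c_*:=\frac{\kappa\,g}{n\sqrt{g+\lambda}} .
$$
\end{thm}

For instance, a constant matrix $A$ has $\lambda=|A_s|^2/n+\theta^2/\omega^2$. One channel gives $c_*=(n-1)g/(2\sqrt{g+\lambda})$. If $n=3$, a second channel divides $c_*$ by three, although the total gain stays the same.

The next theorem describes the optimal sensors. Take the Hermite polynomial of degree $d$, orthogonal with weight $e^{-\xi^2}$. Let $h_d(s)\in\mathbb R^d$ have the coordinates
$$
\sqrt2\cos\xi s,\quad\sqrt2\sin\xi s\qquad(\xi\text{ runs over its positive zeros}),
$$
and one more coordinate equal to $1$ if $d$ is odd. Let $U_*(s)$ be the block diagonal $n\times m$ matrix with blocks $h_{n_1}(s),\dots,h_{n_m}(s)$. A \emph{Hermite scan} is a function $OU_*(s)Q$ with constant orthogonal matrices $O$ and $Q$.

\begin{thm}\label{t2}
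Under the assumptions of Theorem~\ref{t1}, put $w=v\sqrt{n/\kappa}$.

\emph{(a)} For each $c>c_*$ and all large $v$ there is $H\in\mathscr H_v$ with $\delta(H)\le c/v$ and
$$
H(t)=\sqrt g\,U_*'(\tilde wt)+O(1/v)\quad\text{uniformly in }t,\qquad \tilde w/w\to1 .
$$

\emph{(b)} Let $H_v\in\mathscr H_v$ and $v\delta(H_v)\to c_*$ along a sequence $v\to\infty$. Extend $H_v$ by its end values outside $[0,\omega]$. Then for every $S>0$
$$
\min_{O,Q}\ \max_{|s|\le S}\ \bigl|H_v'(t+s/w)-\sqrt g\,OU_*(s)Q\bigr|\to0
$$
in measure with respect to $t\in[0,\omega]$.
\end{thm}

So one channel in $\mathbb R^3$ should sweep a cone of half-angle $\arccos(1/\sqrt3)$. In $\mathbb R^4$ it should use two frequencies in the ratio $\sqrt2+\sqrt3$, and this motion is not periodic.

Both theorems come from an inequality in which the system no longer appears. Call a pair $(U,Y)$ \emph{admissible} if $U(s)$ is a real Lipschitz $n\times m$ matrix, $Y(s)$ is real symmetric, and
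$$
\dot Y=UU'-I .
$$

\begin{thm}\label{t3}
Let $1\le m<n$. Let $(U,Y)$ be a random admissible pair on $\mathbb R$ whose law is invariant under time shifts. Suppose that $|U|$ and $|\dot U|$ are bounded by a constant and $\M|Y(0)|^2<\infty$. Then
$$
\M\int_0^1\bigl(|\dot U|^2+|Y|^2\bigr)\dd s\ge2\kappa .
$$
Equality is attained, and it implies that $U$ is almost surely a Hermite scan.
\end{thm}

\begin{col}\label{c1}
Let $\varphi_1,\dots,\varphi_n$ be Lipschitz $\mathbb R^m$-valued functions with a common period, $m<n$, and $\av{\varphi_j'\varphi_k}=\delta_{jk}$. Let $Y_{jk}$ be the primitive of $\varphi_j'\varphi_k-\delta_{jk}$ with zero mean. Then
$$
\sum_j\av{|\dot\varphi_j|^2}\cdot\sum_{j,k}\av{Y_{jk}^2}\ge\kappa(n,m)^2,
$$
and the constant is sharp.
\end{col}

\begin{col}\label{c2}
Let the input in \eqref{bvp} be $B(t)f(t)$, where $B$ is invertible, continuously differentiable and $B(0)=B(\omega)$. Then Theorems~\ref{t1} and~\ref{t2} hold with $HB$ in place of $H$ in the constraints and conclusions, the full sensor $\sqrt gB^{-1}$, and $B^{-1}(AB-\dot B)$ in place of $A$.
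\end{col}

\textbf{Example 1.} Take the oscillator of \cite{ZDN} and a uniformly rotating sensor:
$$
A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad\omega=2\pi,\quad
H(t)=\sqrt{2g}\,\bigl(\cos(k+1)t,\ \sin(k+1)t\bigr),\quad k\in\mathbb Z .
$$
Here $\lambda=0$, $\kappa=1$ and $v=|k+1|$. With $x_1+ix_2=e^{i(k+1)t}z$ we have $|\oD x|=|\dot z+ikz|$ and $|Hx|^2-g|x|^2=g\operatorname{Re}z^2$. Only the Fourier modes $j$ and $-j$ of $z$ interact, so Lemma~\ref{form} below gives
$$
\delta(H)=\max_{j\in\mathbb Z}\frac{g}{\sqrt{4gk^2+(k^2-j^2-g)^2}} .
$$
For $g\le\frac12$ this equals $\sqrt{g/(g+4k^2)}$. The sensor of \cite{ZDN} has the same matrix $H'H$ as the case $k=0$, $g=101/800$, and its loss is $1$. For large $|k|$ the loss is asymptotic to $\sqrt g/(2v)$. By Theorem~\ref{t1}, no other motion improves this constant.

\medskip
The scheduling of measurements in continuous time was studied by Athans \cite{At}. Le Ny, Feron and Dahleh \cite{LFD} showed for Kalman filters that fast switching approaches the performance of a relaxed, averaged sensor. The counterpart here is $\hat\delta(v)\to0$. We know of no earlier determination of the best constant or of the best motion under a speed bound. Chitour, Mason and Prandi \cite{CMP} study a related extremal problem, the slowest decay of a gradient flow under persistent excitation, with no bound on speed.

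Several tools are borrowed. The matrix equation \eqref{cm} below defines the phase space of the Calogero--Moser system \cite{KKS} and of its spin version \cite{GH}, and the flow in Lemma~\ref{flow} is of the type introduced in \cite{GH}. Hermite zeros are the equilibrium of that system in a harmonic well \cite{Ca}. Lemma~\ref{static} is the classical form of the ground state calculation for the matrix models of \cite{Po} ($m=1$) and \cite{DTT} (general $m$), and we do not claim it as new. It covers only the uniform motions $U=e^{s\Omega}U_0$. Lemmas~\ref{flow} and~\ref{per} are the new steps that reach arbitrary motions. The primitive of $UU'$ also drives the proof of the sharp one-dimensional Lieb--Thirring inequality by Read and Schulz \cite{RS}, where kinetic energy is compared with a different quantity. The use of shift-invariant limit laws follows Alberti and M\"uller \cite{AM}.

\section*{Proof of Theorem \ref{t3}}

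We first put $U_*$ in matrix form. For a block of size $d$ set
\begin{equation}\label{ladder}
Ze_1=0,\qquad Ze_{k+1}=\sqrt{2(d-k)}\,e_k\quad(1\le k<d),\qquad u=\sqrt d\,e_1 .
\end{equation}
Let $Z_*$ and $U_0$ be the direct sums of these over $d=n_1,\dots,n_m$. Let $Y_0$ and $\Omega_*$ be the symmetric and skew parts of $Z_*$. Then $[\Omega_*,Y_0]=\frac12[Z_*,Z_*']=U_0U_0'-I$ and $Z_*U_0=0$.

The characteristic polynomial of a block of $-i\Omega_*$ is generated by the Hermite recurrence $\pi_{k+1}=\xi\pi_k-\frac k2\pi_{k-1}$. If $e$ is a unit eigenvector of this block, then $e^*[\Omega_*,Y_0]e=0$, so $|e^*u|=1$. Hence $e^{s\Omega_*}U_0=U_*(s)$ in a suitable orthonormal basis, which we use from now on. With $Y_*(s)=e^{s\Omega_*}Y_0e^{-s\Omega_*}$ we get
\begin{equation}\label{model}
\dot U_*=-Y_*U_*,\quad \dot Y_*=U_*U_*'-I,\quad |U_*|^2=n,\quad|\dot U_*|^2=|Y_*|^2=\kappa .
\end{equation}
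In particular $\av{U_*U_*'}=I$. Also $\av{Y_*}=0$, because $Y_0=[\Omega_*,\diag(1,\dots,d)]$ in each block \eqref{ladder}. If $O$ has the Haar distribution, the pair $(OU_*,OY_*O')$ is shift-invariant and gives equality in Theorem~\ref{t3}.

\begin{lem}\label{static}
Let $P,Y$ be Hermitian $n\times n$ matrices and $U$ a complex $n\times m$ matrix with
\begin{equation}\label{cm}
i[P,Y]=UU^*-I .
\end{equation}
Then $|P|^2+|Y|^2\ge2\kappa(n,m)$. Suppose that equality holds, $m<n$, and $Y$, $iP$, $U$ are real. Then $Y+iP=OZ_*O'$ and $U=OU_0Q$ for some orthogonal $O,Q$.
\end{lem}

\begin{proof}
For $Z=Y+iP$, equation \eqref{cm} reads
\begin{equation}\label{zz}
Z^*Z+2UU^*=ZZ^*+2I .
\end{equation}
The matrices $Z^*Z$ and $ZZ^*$ have the same eigenvalues $0\le s_0\le\dots\le s_{n-1}$. Since $UU^*$ has rank at most $m$, Weyl's inequality gives $s_j+2\le s_{j+m}$. Hence $s_j\ge2\lfloor j/m\rfloor$ and $|P|^2+|Y|^2=\sum s_j\ge2\kappa$.

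Suppose that $s_j=2\lfloor j/m\rfloor$ for all $j$. Let $e$ be an eigenvector of $Z^*Z$ with eigenvalue $2k>0$. Together with the eigenvectors for smaller eigenvalues, it spans a space of dimension $km+1$. The eigenvectors of $ZZ^*$ with eigenvalues at least $2k-2$ span a space of codimension $(k-1)m$. So some $x\neq0$ lies in both spaces and in $\ker U^*$. By \eqref{zz}, $|Zx|^2\ge2k|x|^2$, which forces $x$ to be a multiple of $e$. Thus $U^*e=0$ for every such $e$, that is, $ZU=0$.

In the real case, multiply $U$ on the right by an orthogonal matrix to make its columns $u_\alpha$ orthogonal. Put $d_\alpha=|u_\alpha|^2$. The trace of \eqref{cm} gives $\sum d_\alpha=n$. From \eqref{zz} and $ZU=0$ we get by induction
$$
Z(Z')^ku_\alpha=2(d_\alpha-k)(Z')^{k-1}u_\alpha,\qquad k\ge1 .
$$
So the vectors $(Z')^ku_\alpha$ are mutually orthogonal, with squared lengths $d_\alpha\prod_{j=1}^k2(d_\alpha-j)$. Only finitely many can be nonzero, hence each $d_\alpha$ is an integer. The nonzero ones, once normalized, form a basis in which $Z$ has blocks \eqref{ladder} of sizes $d_\alpha$. Finally, $|Z|^2=\sum d_\alpha(d_\alpha-1)$ equals $2\kappa$ only if the $d_\alpha$ differ by at most one.
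\end{proof}

\begin{lem}\label{flow}
Assume \eqref{cm}, and let $J=\diag(\nu_1,\dots,\nu_m)$ be real. Let $U_\tau$ have the columns $e^{i\tau\nu_\alpha Y}u_\alpha$, where $u_\alpha$ are the columns of $U$, and put $N_\tau=U_\tau^*U_\tau$. Then
$$
|PU-UJ|^2+|Y|^2\ge2\kappa(n,m)+\int_0^1(1-\tau)\,|[J,N_\tau]|^2\dd\tau .
$$
\end{lem}

\begin{proof}
We have $\partial_\tau U_\tau=iYU_\tau J$, so $\partial_\tau(U_\tau J^kU_\tau^*)=i[Y,U_\tau J^{k+1}U_\tau^*]$. Define $P_\tau$ by $P_0=P$ and $\partial_\tau P_\tau=-U_\tau JU_\tau^*$. The case $k=0$ shows that $(P_\tau,Y,U_\tau)$ satisfies \eqref{cm} for all $\tau$. Using this and the case $k=1$, we find
\begin{align*}
\partial_\tau|P_\tau|^2&=-2\tr (P_\tau U_\tau JU_\tau^*),\\
\partial_\tau^2|P_\tau|^2&=2\tr(JN_\tau JN_\tau)-2\tr\bigl(i[P_\tau,Y]\,U_\tau J^2U_\tau^*\bigr)\\
&=2\tr(JN_\tau JN_\tau)-2\tr (J^2N_\tau^2)+2\tr (J^2N_\tau)=2\tr (J^2N_\tau)-|[J,N_\tau]|^2 .
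\end{align*}
Here $\tr(J^2N_\tau)=|UJ|^2$ for all $\tau$, since the columns keep their lengths. Also
\begin{equation}\label{pu}
|PU|^2=|P|^2+\tr(P^2\,i[P,Y])=|P|^2 .
\end{equation}
Taylor's formula therefore gives
$$
|P_1|^2=|PU-UJ|^2-\int_0^1(1-\tau)|[J,N_\tau]|^2\dd\tau .
$$
Apply Lemma~\ref{static} to $(P_1,Y,U_1)$.
\end{proof}

We will use Lemma~\ref{flow} with both $P$ and $J$ equal to $-i\,\mathrm d/\mathrm ds$. Its remainder is needed only for the case of equality, and we keep it in a local form. Fix a real $\phi\in C_c^\infty(\mathbb R)$ with $\int|\phi|\le1$. For an admissible pair on $\mathbb R$ put
$$
F_\tau(t)=\int_{\mathbb R}U'(s)\,\dot\phi\bigl((s-t)I+\tau Y(s)\bigr)\,U(s)\dd s,\qquad
\Phi(t)=\frac12\int_0^{1/2}|F_\tau(t)|^2\dd\tau .
$$
The first integrand is supported in a bounded interval that does not depend on $\tau$, because
\begin{equation}\label{mono}
\frac{\mathrm d}{\mathrm ds}\bigl(sI+\tau Y(s)\bigr)\ge\tfrac12I\qquad(0\le\tau\le\tfrac12).
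\end{equation}

\begin{lem}\label{per}
Every periodic admissible pair satisfies $\av{|\dot U|^2+|Y|^2}\ge2\kappa+\av\Phi$.
\end{lem}

\begin{proof}
Periodicity gives $\av{UU'}=I$. Replace $U$ by $\av{U_jU_j'}^{-1/2}U_j$, where $U_j$ is a partial Fourier sum, and keep the mean of $Y$. The new pairs converge uniformly to $(U,Y)$, and their derivatives converge in mean square. So we may assume that $U$ is a trigonometric polynomial, of degree $d$ say.

Use the scalar product $\av{x^*y}$. Let $\Pi$ be the projection onto the $\mathbb C^n$-valued trigonometric polynomials of degree at most $L$. On its range put $\mathbf P=-i\,\mathrm d/\mathrm ds$ and $\mathbf Y=\Pi Y\Pi$. On the $\mathbb C^m$-valued trigonometric polynomials of degree at most $L+d$ put $\mathbf J=-i\,\mathrm d/\mathrm ds$ and $\mathbf Uy=\Pi(Uy)$. Then $\mathbf U^*x=U'x$ and $\mathbf U\mathbf U^*=\Pi UU'\Pi$. Since $\Pi$ commutes with differentiation, $(\mathbf P,\mathbf Y,\mathbf U)$ satisfies \eqref{cm} exactly. The dimensions are
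$$
n_L=(2L+1)n,\qquad m_L=(2L+2d+1)m .
$$
The adjoint of $\mathbf P\mathbf U-\mathbf U\mathbf J$ is multiplication by $i\dot U'$. Summing over the Fourier basis, we get
$$
|\mathbf P\mathbf U-\mathbf U\mathbf J|^2=(2L+1)\av{|\dot U|^2},\qquad |\mathbf Y|^2\le(2L+1)\av{|Y|^2}.
$$
The formula $\kappa=\sum_k(n-km)_+$ shows that $\kappa(n_L,m_L)/(2L+1)\to\kappa(n,m)$.

The $m\times m$ block of $\mathbf N_\tau$ between the frequencies $\nu$ and $\nu+\xi$ is
$$
\bigl\langle(\Pi e^{i\nu s}U)^*\,e^{i\tau\xi\mathbf Y}\,\Pi e^{i(\nu+\xi)s}U\bigr\rangle .
$$
As the distance from $\nu$ to both ends of the frequency range grows, $e^{-i\nu s}\Pi e^{i\nu s}$ tends strongly to the identity. So for fixed $\xi$ and $\tau$ this block tends to $G_\tau(\xi)=\av{U'e^{i\xi(sI+\tau Y)}U}$. Divide the inequality of Lemma~\ref{flow} by $2L+1$ and let $L\to\infty$. Fatou's lemma gives
$$
\av{|\dot U|^2+|Y|^2}\ge2\kappa+\int_0^1(1-\tau)\sum_\xi\xi^2|G_\tau(\xi)|^2\dd\tau .
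$$
The Fourier coefficients of $F_\tau$ are $\av{F_\tau e^{i\xi t}}=i\xi G_\tau(\xi)\int\phi(y)e^{-i\xi y}\dd y$. By Parseval's identity the sum over $\xi$ is at least $\av{|F_\tau|^2}$.
\end{proof}

\emph{The inequality.} Take a path of the random pair on $[0,T]$ and put $R=1+|Y(0)|+|Y(T)|$. We close it up to a periodic admissible pair. First continue $U$ linearly to zero on $[-1,0]$ and on $[T,T+1]$, and continue $Y$ by $\dot Y=UU'-I$. Put $\Delta=Y(-1)-Y(T+1)$ and $l=1+|\Delta|$. Then append an interval of length $l$ on which $U$ has the single nonzero column
$$
\sqrt{2/l}\;(lI+\Delta)^{1/2}\bigl(\sin(\pi js/l)\bigr)_{j=1}^n,\qquad0\le s\le l .
$$
On this interval $\int(UU'-I)=\Delta$, so the pair closes.

The added part has length at most $CR$, and on it $|\dot U|\le C$ and $|Y|\le CR$. By \eqref{mono}, $\Phi(t)$ is unchanged for $CR\le t\le T-CR$, where $C$ may depend on $\phi$. For $T\ge2CR$, Lemma~\ref{per} gives
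$$
\int_0^T\bigl(|\dot U|^2+|Y|^2\bigr)\dd s+CR^3\ge2\kappa T+\int_{CR}^{T-CR}\Phi\dd t .
$$
By Fatou's lemma, almost surely $Y$ is bounded along some sequence $T_j\to\infty$. Divide by $T_j$, apply Birkhoff's ergodic theorem and take expectations. We obtain
$$
\M\int_0^1\bigl(|\dot U|^2+|Y|^2\bigr)\dd s\ge2\kappa+\M\Phi(0).
$$

\emph{The case of equality.} Here $\M\Phi(0)=0$ for every $\phi$. Using a countable dense set of test functions, we see that almost surely $F_\tau(0)=0$ for all $\phi$ and all $\tau\in[0,\frac12]$. Differentiating $k$ times at $\tau=0$ gives
$$
\int\phi^{(k+1)}(s)\,U'Y^kU\dd s=0 .
$$
So $U'Y^kU$ is a polynomial in $s$. It is bounded along $T_j$, hence constant.

Thus all scalar products between columns of the matrices $Y^kU$, $k\ge0$, are constant. Fixed linear combinations of these columns therefore form an orthonormal basis of their span, which is invariant under $Y$. Arrange this basis as a locally Lipschitz $n\times n_0$ matrix $O(s)$. Then $U=OU_1$ and $YO=OY_1$ with constant $U_1$ and $Y_1$. Differentiating $\tr(O'YO)=\tr Y_1$ gives $|U|^2=n_0$. Then $\frac{\mathrm d}{\mathrm ds}\tr Y=n_0-n$, and boundedness along $T_j$ forces $n_0=n$.

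Consequently $\Omega=\dot OO'$ is skew, $\dot U=\Omega U$ and $[\Omega,Y]=\dot Y=UU'-I$ almost everywhere. By \eqref{pu} and Lemma~\ref{static} with $P=-i\Omega(s)$,
$$
|\dot U|^2+|Y|^2=|\Omega|^2+|Y|^2\ge2\kappa .
$$
The expectation is $2\kappa$, so almost surely equality holds for almost every $s$. Lemma~\ref{static} now gives $\dot U=\Omega U=-YU$. It also shows that at some time $s_0$ the pair $(U,Y)$ is an orthogonal transform of $(U_0,Y_0)$. By uniqueness for the differential equations in \eqref{model}, $U(s)$ is the same transform of $U_*(s-s_0)=e^{-s_0\Omega_*}U_*(s)$. This is a Hermite scan.\qed

\medskip
\emph{Proof of Corollary~\ref{c1}.} Let $U$ have the rows $\varphi_j'$. Apply Lemma~\ref{per} to $(U(cs),Y(cs)/c)$ and minimize over $c>0$. For sharpness, close up $(U_*,Y_*)$ on $[0,T]$ as above. Both factors are then at most $\kappa+O(1/T)$, and their product does not change when time is rescaled.\qed

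\section*{Proof of Theorems \ref{t1} and \ref{t2}}

Put $q_H(x)=\|\oD x\|^2+\|Hx\|^2$ and $q_0(x)=\|\oD x\|^2+g\|x\|^2$. The norm $q_0^{1/2}$ is equivalent to $\|\cdot\|_{\W}$.

\begin{lem}\label{form}
Let $U=H'/\sqrt g$ and $\eps>0$. Then $\delta(H)\le g\eps$ if and only if
\begin{equation}\label{pos}
q_0(x)+\frac1\eps\int_0^\omega x'(UU'-I)x\dd t\ge0\qquad\text{for all }x\in\W .
\end{equation}
\end{lem}

\begin{proof}
The guaranteed error of an estimate $u$ is $\mu^2+\|u\|^2$, where $\mu=\sup\{|\ell(x)-(u,Hx)|:\|\oD x\|\le1\}$. If $\mu$ is finite, then $\ell(x)^2\le(\mu^2+\|u\|^2)q_H(x)$ by the Cauchy--Schwarz inequality. Conversely, suppose $\ell(x)^2\le c\,q_H(x)$ on $\W$. The Riesz theorem gives $\ell(x)=(z,\oD x)+(u,Hx)$ with $\|z\|^2+\|u\|^2\le c$, and then $\mu\le\|z\|$. So $\hat\sigma_H(\ell)$ is the least such $c$, and likewise for $\hat\sigma_0$.

Condition \eqref{pos} says that $q_H\ge(1-g\eps)q_0$. If $g\eps\ge1$, both assertions are trivially true. Otherwise this condition implies $(1-g\eps)\hat\sigma_H\le\hat\sigma_0$, which means $\delta(H)\le g\eps$. The converse follows from $q_0(x)=\sup_\ell\ell(x)^2/\hat\sigma_0(\ell)$. This identity holds because $\Ln$ is dense in the dual of $\W$.
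\end{proof}

The next lemma explains the role of $\lambda$.

\begin{lem}\label{slow}
\emph{(i)} There is an $n\times n$ matrix function $X$ with columns in $\W$ such that $XX'=\rho I$, where $\rho>0$ almost everywhere, $\int_0^\omega\rho=1$, and $\|\oD X\|^2=n\lambda$.

\emph{(ii)} For each $\lambda_1<\lambda$ there is a smooth symmetric $\Sigma_0(t)$ of trace zero such that $\|\oD x\|^2+(x,\Sigma_0x)\ge\lambda_1\|x\|^2$ on $\W$.
\end{lem}

\begin{proof}
Write $\Psi(\omega)=e^\Theta$, where $\Theta$ is real and skew with eigenvalues $i\theta_j$. Then $|\Theta|^2=n\theta^2$. The substitution $x=\Psi z$ gives
$$
|\oD x|=|\dot z-az-Gz|,\qquad z(\omega)=e^{-\Theta}z(0).
$$
Here $G=\Psi'(A_s-aI)\Psi$ is symmetric, $\tr G=0$ and $|G|^2=nb$.

Let $\zeta$ be a minimizer in \eqref{lam} and put $\zeta_1=\dot\zeta-a\zeta$. The Euler equation is $\dot\zeta_1=-a\zeta_1+(b-\lambda)\zeta$, with $\zeta_1(\omega)=e^{i\theta}\zeta_1(0)$. We will construct $X$, together with a continuous symmetric $\Sigma_1$ of trace zero such that
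\begin{equation}\label{q1}
q_1(z):=\|\dot z-az\|^2+(z,bz)+(z,\Sigma_1z)\ge\lambda\|z\|^2
\end{equation}
whenever $z(\omega)=e^{-\Theta}z(0)$.

If $\theta\in\{0,\pi\}$, then $e^{\Theta}=e^{i\theta}I$. We can take $\zeta$ real, and its zeros are isolated. Put $X=\zeta\Psi$ and $\Sigma_1=0$.

Let $0<\theta<\pi$. The quantity $\operatorname{Im}(\bar\zeta\zeta_1)$ is constant. It is nonzero, since otherwise $(\zeta,\zeta_1)$ would be a multiple of a real solution and $e^{i\theta}$ would be real. So we may write $\zeta=re^{i\psi}$ with $r>0$, $\psi(0)=0$ and $r^2\dot\psi$ constant. Moreover $\psi(\omega)=\theta$. Indeed, any other value in $\theta+2\pi\mathbb Z$ has larger modulus, and rescaling $\psi$ would then lower $p(\zeta)$. Put $X=r\Psi e^{-\psi\Theta/\theta}$.

In a unitary eigenbasis of $\Theta$, write $z_j=r\chi$, so that $\chi(\omega)=e^{-i\theta_j}\chi(0)$. Testing the Euler equation with $\zeta|\chi|^2$ and taking the real part gives
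$$
p(z_j)-\lambda\|z_j\|^2=\int_0^\omega r^2\bigl(|\dot\chi|^2-\dot\psi^2|\chi|^2\bigr)\dd t\ge\Bigl(\frac{\theta_j^2}{\theta^2}-1\Bigr)\int_0^\omega\dot\psi^2|z_j|^2\dd t .
$$
For the last step use $\psi\in[0,\theta]$ as the variable. The Fourier frequencies of $\chi$ are then $(2\pi k-\theta_j)/\theta$, $k\in\mathbb Z$. So \eqref{q1} holds with $\Sigma_1=\dot\psi^2(I-\Theta'\Theta/\theta^2)$.

In both cases $XX'=|\zeta|^2I$. Scalar, skew and traceless symmetric matrices are mutually orthogonal, so $\|\oD X\|^2=np(\zeta)$. This proves (i).

For (ii), approximate $G$ in $\mathbb L_2$ by a smooth traceless symmetric $G_1$ that vanishes at $0$ and $\omega$. The matrix $\Sigma_2=\Sigma_1-(G^2-bI)-2aG-\dot G_1$ has trace zero. Integration by parts gives
$$
\|\oD x\|^2+(z,\Sigma_2z)=q_1(z)-2(\dot z,(G-G_1)z).
$$
The last term has modulus at most $C\|G-G_1\|(\|\dot z\|^2+\|z\|^2)$. By \eqref{q1},
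$$
\|\dot z\|^2+\|z\|^2\le C\bigl(q_1(z)-\lambda\|z\|^2+\|z\|^2\bigr),
$$
with $C$ independent of $G_1$. So for small $\|G-G_1\|$ we get $\|\oD x\|^2+(z,\Sigma_2z)\ge(\lambda-C\|G-G_1\|)\|z\|^2$. Take for $\Sigma_0$ a smooth traceless symmetric matrix uniformly close to $\Psi\Sigma_2\Psi'$.
\end{proof}

Put $\beta_*=\sqrt{\kappa/(n(g+\lambda))}$, so that $c_*/v=g\beta_*/w$.

\medskip
\emph{The lower bound and Theorem~\ref{t2}(b).} Consider a sequence $v\to\infty$, sensors $H\in\mathscr H_v$ and numbers $\eps>0$ such that \eqref{pos} holds and $\eps w\to\beta<\infty$. We omit the index of the sequence. We must show that $\beta\ge\beta_*$ and describe the case $\beta=\beta_*$.

Let $V$ be the primitive of $\eps^{-1}(UU'-I)$ with zero mean. The gain bound gives $\tr\dot V\le0$. For a unit vector $e$ and a scalar function $\chi$ with $\chi e\in\W$, condition \eqref{pos} gives $\int\chi^2e'\dot Ve\ge-C\|\chi\|^2_{\W}$. Complete $e$ to an orthonormal basis and use $\tr\dot V\le0$. This gives the upper bound $(n-1)C\|\chi\|_{\W}^2$ for the same integral. By polarization, $|\int\chi\,e'\dot Ve|\le C\|\chi\|_{\W}$. The choice $\chi(t)=\int_0^te'Ve$ shows that $V$ is bounded in $\mathbb L_2$.

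Pass to a subsequence on which $V\to V_\infty$ weakly, and put $W=V-V_\infty$. With $X$ from Lemma~\ref{slow}, define
$$
\Xi(t)=\int_0^tWX-\frac t\omega\int_0^\omega WX .
$$
Then $\Xi$ vanishes at both ends, $\Xi\to0$ uniformly and weakly in $\W$, and $\dot\Xi=WX+o(1)$. We apply \eqref{pos} to the columns of $X+\Xi$ and add. The first terms sum to
$$
n(g+\lambda)+\int\rho|W|^2+o(1).
$$
The second terms sum to $\int\rho\tr\dot V+\int\tr\bigl(\dot V(X\Xi'+\Xi X'+\Xi\Xi')\bigr)$. The first of these integrals is nonpositive. After integration by parts the other equals
$$
-2\int\tr(\dot\Xi'VX)+o(1)=-2\int\rho\tr(VW)+o(1)=-2\int\rho|W|^2+o(1).
$$
Therefore
\begin{equation}\label{osc}
\limsup\int_0^\omega\rho|W|^2\dd t\le n(g+\lambda).
\end{equation}

Now choose $t$ at random with density $\rho$. Extend $U$ by its end values, and form the random admissible pair
$$
\tilde U(s)=U(t+s/w),\qquad\tilde Y(s)=\eps w\,W(t)+\int_0^s(\tilde U\tilde U'-I).
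$$
We have $|\tilde U|^2\le n$ and $|\mathrm d\tilde U/\mathrm ds|^2\le nv^2/w^2=\kappa$. Together with \eqref{osc}, this makes the laws tight for locally uniform convergence.

Every limit law is shift-invariant. Indeed, suppose $t+s_0/w\in[0,\omega]$. The pair shifted by $s_0$ differs from the pair based at $t+s_0/w$ only by the constant $\eps w\,(V_\infty(t+s_0/w)-V_\infty(t))$ in $\tilde Y$. This constant tends to zero in probability. The total variation distance between the laws of $t$ and $t+s_0/w$ also tends to zero.

A limit pair $(U^\circ,Y^\circ)$ is admissible and has $|\dot U^\circ|^2\le\kappa$. By \eqref{osc}, $\M|Y^\circ(0)|^2\le\beta^2n(g+\lambda)$. Theorem~\ref{t3} gives
$$
\kappa+\beta^2n(g+\lambda)\ge2\kappa,
$$
that is, $\beta\ge\beta_*$. Hence $\liminf v\hat\delta(v)\ge c_*$.

If $\beta=\beta_*$, equality holds in Theorem~\ref{t3}, so every subsequential limit $U^\circ$ is almost surely a Hermite scan. The distance in Theorem~\ref{t2}(b) is a continuous function of $\tilde U$, so it tends to zero in probability. Since $\rho>0$ almost everywhere, it tends to zero in Lebesgue measure.

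\medskip
\emph{The upper bound and Theorem~\ref{t2}(a).} Fix $\beta>\beta_*$. Choose $\lambda_1<\lambda$ with $\gamma:=g+\lambda_1-\kappa/(n\beta^2)>0$. With $\Sigma_0$ from Lemma~\ref{slow}, put
$$
\Sigma(t)=\Sigma_0(t)+\beta^{-2}\bigl(\av{Y_*^2}-\tfrac\kappa nI\bigr).
$$
This matrix has trace zero by \eqref{model}. We will deform the Hermite scan so that the local mean of $UU'$ becomes $I+\eps\Sigma$ to first order.

For symmetric $K$ of trace zero put
$$
\mathcal LK=2K-\tfrac2n\av{\tr(U_*'KU_*)\,U_*U_*'}.
$$
This matrix is again symmetric of trace zero, and
$$
\tr(K\mathcal LK)=2\bigl\langle|KU_*|^2-\tfrac1n(\tr U_*'KU_*)^2\bigr\rangle\ge0
$$
by the Cauchy--Schwarz inequality. Equality forces $KU_*(s)=\mu(s)U_*(s)$ for all $s$. The scalar $\mu(s)$ is a continuous eigenvalue of $K$, hence constant. Then $\av{U_*U_*'}=I$ gives $K=\mu I=0$. So $\mathcal L$ is invertible, and we put $K(t)=\mathcal L^{-1}\Sigma(t)$.

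Let $\tilde w$ minimize $|e^{\tilde w\omega\Omega_*}-I|$ on $[w-2\sqrt w,\,w-\sqrt w]$. By almost periodicity the minimum tends to zero. Put $\eps=\beta/\tilde w$ and
$$
U(t)=\sqrt n\,\frac{(I+\eps K(t))U_*(\tilde wt)}{|(I+\eps K(t))U_*(\tilde wt)|},\qquad H=\sqrt g\,U' .
$$
Then $|U|^2=n$, and $|\dot U|\le\tilde w\sqrt\kappa+O(1)\le v\sqrt n$ for large $v$. So $H\in\mathscr H_v$. Expansion in $\eps$ gives
$$
\eps^{-1}(UU'-I)=\dot W+\Sigma_v,\qquad W(t):=\beta^{-1}Y_*(\tilde wt),
$$
where $\Sigma_v$ is uniformly bounded and tends weakly to $\mathcal LK=\Sigma$. Also $W\to0$ and $W^2\to\beta^{-2}\av{Y_*^2}$ weakly, and $W(\omega)-W(0)\to0$.

Suppose that \eqref{pos} fails along a sequence $v\to\infty$, at functions $x_v$ with $\|x_v\|_{\W}=1$. On a subsequence, $x_v=x+z_v$ with $z_v\to0$ uniformly and weakly in $\W$. Then $q_0(x_v)=q_0(x)+\|\dot z_v\|^2+o(1)$. Integration by parts gives $(x_v,\dot Wx_v)=-2(\dot z_v,Wx)+o(1)$. So the left side of \eqref{pos} equals
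$$
q_0(x)+(x,\Sigma x)-\|Wx\|^2+\|\dot z_v-Wx\|^2+o(1).
$$
By the choice of $\Sigma$, this is at least $\gamma\|x\|^2+\|\dot z_v-Wx\|^2+o(1)$. Since it is negative, $x=0$ and $\|\dot z_v\|\to0$. This contradicts $\|x_v\|_{\W}=1$.

Thus $\delta(H)\le g\beta/\tilde w$ for large $v$. As $\beta>\beta_*$ was arbitrary, this proves Theorem~\ref{t2}(a) and completes the proof of Theorem~\ref{t1}. Corollary~\ref{c2} follows by the substitution $x=B\tilde x$.\qed

\end{document}
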